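# ZO-SWEEP: Public Coins Are Worth One Logarithm in Index-Free Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Index-free zeroth-order methods update one copy of the model along directions regenerated from a short seed, while their guarantees assume fresh random directions. We determine what that assumption is worth. For $L$-smooth objectives on $\mathbb R^d$ with initial gap $\Delta$, fresh directions give average squared gradient $O(dL\Delta/T)$. We prove that the best rate over all fixed direction sequences and all constant stepsizes is $\Theta(dL\Delta\log d/T)$. Cyclic order attains it. More generally, cyclic block descent on any smooth objective loses only a logarithm of the number of blocks against gradient descent; earlier general bounds lose a polynomial. An ideal hash does not remove the logarithm: unless the seed is nearly as long as the model, a single objective slows every seed at once. Finally, ZO-SWEEP is a seed-free one-hop method with $q$ values per link. It retains the leading stochastic term of the ideal-coin analysis, and its network term decays exponentially in $q$.

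## 1 Introduction

A network of $N$ nodes minimizes

$$
F(x)=\frac1N\sum_{i=1}^N F_i(x),\qquad x\in\mathbb R^d,
$$

using only local function values. ZO-COSMO, due to Zhang, Liu, Zhang and Xie (2026), removes coordinate indices from messages by reading each query direction from a public tape. Like MeZO (Malladi et al., 2023), its core update is *in place*: a node applies each measurement at once and stores no full gradient. With identical nodes and vanishing smoothing radius, that update is

$$
x_{t+1}=x_t-\alpha\langle\nabla F(x_t),u_t\rangle u_t,\qquad \|u_t\|=1. \tag{1}
$$

If each $u_t$ is fresh and isotropic, the step $\alpha=1/L$ gives expected average squared gradient at most $2dL\Delta/T$.

Implementations obtain the tape by hashing a short seed. Zhang et al. point out that their rates are not proved for this implementation. They also describe a balanced permutation schedule, without a convergence theorem. The usual cryptographic argument does not apply, because a black-box objective need not be efficiently computable. Its gradient may avoid each direction just as that direction is queried.

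> ***How much does an in-place, index-free method lose when its directions are not freshly random?***

With the best constant stepsize, the loss is a factor $\Theta(\log d)$.

### 1.1 Contributions

- **Descent without randomness.** A cyclic sweep over $n$ blocks is within $O(\log n)$ of a gradient step on every smooth objective (Theorem 1). To our knowledge, the previous worst-case factor was $\sqrt n$, with logarithmic bounds confined to quadratic smooth parts.
- **A matching lower bound, including hashed seeds.** Every fixed sequence of directions, sparse or dense and periodic or not, loses $\Omega(\log d)$ (Theorem 2). The bounds match at every stepsize $\alpha\le1/L$. For an ideal hash with a short seed, one objective forces this loss on all seeds simultaneously (Theorem 3).
- **Seed-free one-hop optimization.** ZO-SWEEP has the query count and payload of ZO-COSMO and uses $O(q)$ extra memory. Its guarantee holds for every block order, with no logarithm in the leading stochastic term (Theorem 4).

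## 2 Related Work

**Cyclic methods.** For general smooth convex functions, the bound of Beck and Tetruashvili (2013) loses $n$ against gradient descent at step $1/L$, and $\sqrt n$ at a tuned step. Song and Diakonikolas (2023) and Cai et al. (2023) introduce problem-dependent constants whose general upper bounds remain polynomial in $n$.

Logarithmic bounds are known when the smooth part is quadratic (Oswald, 1994; Sun and Hong, 2015; Li et al., 2018). Oswald shows that the logarithm is needed for a fixed cyclic order, and Oswald and Zhou (2017) remove it by random reordering. These are the closest predecessors of Theorems 1 and 2. The gap of Sun and Ye (2021) concerns coordinatewise smoothness constants, whereas we use the global constant. Freshly sampled permutations are studied in arXiv:2612.09654.

**Seeds and determinism in zeroth-order learning.** Shared seeds replace transmitted directions in Zhang et al. (2026) and Rostami and Kia (2026). Liang et al. (2026) propose cyclic zeroth-order updates with stale gradients. Peng, Tang and Jia (2026) study the price of determinism under a bound on the curvature trace. We impose no trace condition. Our separation comes from updating in place: with a second $d$-vector, finite-difference gradient descent avoids it.

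**Tools.** The upper bound uses the dyadic argument of Rademacher and Menshov, which also bounds triangular truncation of matrices (Kwapień and Pełczyński, 1970). We observe that it applies to nonlinear Lipschitz maps. The lower bound prescribes gradients along a trajectory and interpolates them, following a strategy used by Drori and Shamir (2020); the multiscale choice of gradients is the new step. Repeated gossip between updates is standard (Berahas et al., 2019).

## 3 Algorithm

Assume $q$ divides $d$ and put $n=d/q$. Each node measures one block while it mixes the previous block in a $q$-value buffer.

**Algorithm 1: ZO-SWEEP**

**Input:** mixing matrix $W$, step $\alpha$, radius $\mu$, and a common initialization.

In each epoch, take any public ordered partition $S_1,\dots,S_n$ into blocks of size $q$. For phases $j=1,\dots,n+1$, every node $i$ does the following.

1. In each of $q$ rounds:
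   - If $j\le n$, take the next $r\in S_j$ and a fresh sample $\xi$, and compute
   $$\hat g_i[r]=\frac{f_i(x_i+\mu e_r;\xi)-f_i(x_i-\mu e_r;\xi)}{2\mu}.$$
   - If $j\ge2$, send the buffer $y_i$ to the neighbors and set $y_i\leftarrow\sum_m w_{im}y_m$.
2. If $j\ge2$, write $x_i[S_{j-1}]\leftarrow y_i$.
3. If $j\le n$, load $y_i\leftarrow x_i[S_j]-\alpha\hat g_i[S_j]$.

An epoch takes $d+q$ rounds. The same partition can serve every epoch, so no seed is needed. With states and measurements stacked as rows, an epoch is

$$
X^+=W^q(X-\alpha\hat G). \tag{2}
$$

The columns of $\hat G$ are measured at different states.

## 4 Theoretical Analysis

We first treat iteration (1) and then return to the network.

### 4.1 Notation

Let $\mathcal F(L,\Delta)$ contain the functions with $L$-Lipschitz gradient and $F(0)-\inf F\le\Delta$. Runs start at $0$. A *tape* is a sequence of unit vectors. A law on unit vectors is *isotropic* if $\mathbb Euu^\top=I/d$. The normalized directions of ZO-COSMO are isotropic for every support size, and its stepsize is $\eta=\alpha/d$. Define

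$$
\mathcal R_T=\frac1T\sum_{t<T}\|\nabla F(x_t)\|^2,\qquad
\Phi(J)=\min\left\{L\Delta,\ \frac{d\Delta}{T}\Big(\frac1\alpha+\alpha L^2J^2\Big)\right\}.
$$

Write $\ell=\lceil\log_2(n+1)\rceil$. The letters $c,C$ denote positive absolute constants.

### 4.2 Assumptions

Only Theorem 4 uses the following assumptions.

**Assumption 1.** Each $F_i$ is $L$-smooth and $F\in\mathcal F(L,\Delta)$. For all $x$, $N^{-1}\sum_i\|\nabla F_i(x)-\nabla F(x)\|^2\le\zeta^2$.

**Assumption 2.** $W$ is symmetric and doubly stochastic, and $\rho=\|W-\mathbf 1\mathbf 1^\top/N\|_2<1$.

**Assumption 3.** Each $f_i(\cdot;\xi)$ is continuously differentiable. Its gradient has mean $\nabla F_i$ and variance at most $\sigma^2$, and

$$
\mathbb E\|\nabla f_i(x;\xi)-\nabla f_i(y;\xi)\|^2\le L^2\|x-y\|^2 .
$$

Samples are independent across nodes and rounds.

The last inequality is not assumed by Zhang et al. It prevents the noise from following a known schedule. We do not need their bounded-gradient or third-order conditions.

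### 4.3 Descent Without Randomness

**Lemma 1.** *Let $G:\mathcal X\to\mathcal Y$ be an $L$-Lipschitz map between Hilbert spaces. Let $P_0,\dots,P_{n-1}$ on $\mathcal X$ and $Q_0,\dots,Q_n$ on $\mathcal Y$ be orthogonal projectors with $\sum P_t\preceq BI$ and $\sum Q_t\preceq BI$. If $h_t=x_{t+1}-x_t$ lies in the range of $P_t$, then*

$$
\sum_{t=0}^n\|Q_t(G(x_t)-G(x_0))\|^2\le(B\ell L)^2\sum_{t<n}\|h_t\|^2 .
$$

**Theorem 1.** *Let $F\in\mathcal F(L,\Delta)$ and $0<\alpha\le1/L$. Run $x_{t+1}=x_t-\alpha P_t\nabla F(x_t)$ with orthogonal projectors $P_t$, in epochs of $n$ steps. Suppose $AI\preceq\sum P_t\preceq BI$ in each epoch, with $A>0$, and put*

$$
\Lambda=\frac{\alpha}{A}\Big(\frac1\alpha+(\ell+1)BL\Big)^2 .
$$

*Each epoch lowers $F$ by at least $\max_t\|\nabla F(x_t)\|^2/(2\Lambda)$, the maximum being over its iterates. Consequently:*

1. *$\mathcal R_T\le2n\Lambda\Delta/T$.*
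2. *If $F$ is convex and its initial sublevel set lies within distance $R$ of the minimizers, the gap after $K$ epochs is at most $2\Lambda R^2/K$.*
3. *If $\|\nabla F\|^2\ge2\lambda(F-\inf F)$, that gap is at most $(1-\lambda/\Lambda)^K\Delta$.*

*Proof.* See Appendix A.2 for both statements.

**Remark 1.** Cyclic block descent has $A=B=1$, even if the order changes adversarially between epochs. The step $\alpha=1/((\ell+1)L)$ gives $\Lambda=4(\ell+1)L$. Thus all three gradient-descent bounds hold per epoch with $L$ replaced by $O(L\log n)$.

### 4.4 The Price of a Fixed Tape

**Theorem 2.** *There is an absolute $d_0$ such that the following holds for $d\ge d_0$, $T\ge d^{1.1}$ and $\alpha>0$. For every tape, some $F\in\mathcal F(L,\Delta)$ makes iteration (1) satisfy*

$$
\mathcal R_T\ge c\,\Phi(\log d).
$$

*The same holds for every deterministic rule that selects coordinate directions from the previously measured derivatives.*

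*Conversely, for $\alpha\le1/L$, every concatenation of orthonormal bases has $\mathcal R_T\le C\Phi(\log d)$ throughout $\mathcal F(L,\Delta)$. Hence*

$$
\inf_{\text{tape}}\ \inf_{\alpha>0}\ \sup_{F\in\mathcal F(L,\Delta)}\mathcal R_T
=\Theta\!\left(\frac{dL\Delta\log d}{T}\right).
$$

*Proof.* See Appendix A.5.

**Remark 2.** The same hard instance works when each derivative is measured at any of the last $4d^{0.98}$ iterates. Buffers of the kind used in Algorithm 1 therefore cannot remove the logarithm for $q\le d^{0.98}$.

### 4.5 Finite Seeds

In Theorem 2 the objective depends on the tape. We now fix the objective before the seed is drawn. An *ideal hash* with $\kappa$ seed bits is a table $(u_t^\omega)$, indexed by $\omega\in\{0,1\}^\kappa$ and $t<T$, of independent samples from one isotropic law. The objective may depend on this public table.

**Theorem 3.** *Let $d\ge d_0$, $T\ge d^{1.1}$ and $\bar\kappa:=\kappa+\log_2T\le cd$. With probability at least $1-2^{-\bar\kappa}$, an ideal hash has the following property. For all $L,\Delta,\alpha>0$ there is one $F\in\mathcal F(L,\Delta)$ such that*

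$$
\mathcal R_T\ge c\,\Phi\big(\log(d/\bar\kappa)\big)\qquad\text{for every seed }\omega .
$$

*Proof.* See Appendix A.6.

**Remark 3.** Only finitely many steps and seeds are involved. By continuity, the bound persists after slight mollification of $F$ and with central differences of sufficiently small radius. For two identical nodes and $\mu\to0$, the correlation-dependent core rate of Zhang et al. is $O(dL\Delta/T)$ at $\alpha=1/(8L)$. Under an ideal hash, the worst case at that step is larger by $\Omega(\log^2(d/\bar\kappa))$. That guarantee therefore does not transfer unchanged to finite seeds.

**Remark 4.** Theorem 1 also bounds the loss of hashed tapes. For dense Rademacher or spherical directions, an epoch of $Cd$ steps has $A,B=\Theta(1)$ except with probability $2e^{-d}$ (Vershynin, 2018, Theorem 4.6.1). A union bound over seeds and epochs shows that Theorem 3 is tight for these laws when $\bar\kappa\le d^{0.99}$ and $\alpha\le1/L$.

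For any isotropic law, matrix Chernoff bounds (Tropp, 2012) give $B/A\le4$ in all epochs of length $\lceil8d\log(2dT/\delta)\rceil$, with probability $1-\delta$. With a tuned step, such a tape has $\mathcal R_T=O(dL\Delta\log^2(dT/\delta)/T)$ for all objectives simultaneously.

### 4.6 Network Convergence Bound

Put $\nu=\rho^q/(1-\rho^q)$ and $\Gamma=\sigma^2/N+\nu^2(\zeta^2+\sigma^2)$. Let $\bar x_e$ be the network average at the start of epoch $e$.

**Theorem 4.** *Under Assumptions 1–3, run Algorithm 1 with any fixed sequence of ordered partitions and $\alpha\le c/(\ell L(1+\nu))$. Then*

$$
\frac1K\sum_{e<K}\mathbb E\|\nabla F(\bar x_e)\|^2
\le C\left(\frac{\Delta}{\alpha K}+\frac{L\alpha\sigma^2}{N}+\ell^2L^2\alpha^2\Gamma+dL^2\mu^2\right).
$$

*For $q=1$, the bound also holds for ZO-COSMO with its balanced schedule and any seed.*

*Proof.* See Appendix A.7.

**Remark 5.** With $T=K(d+q)$ rounds, optimizing $\alpha$ gives

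$$
O\!\left(\sqrt{\frac{dL\Delta\sigma^2}{NT}}
+\Big(\frac{\ell dL\Delta}{T}\Big)^{2/3}\Gamma^{1/3}
+\frac{\ell(1+\nu)dL\Delta}{T}+dL^2\mu^2\right).
$$

In this normalization, the network term of ZO-COSMO has coefficient $1/(q(1-\rho^2)^2)$. Here it is $\ell^2\nu^2$, under a smaller admissible step. This is at most $\ell^2/(q(1-\rho))^2$, and it decays exponentially once $q>1/(1-\rho)$.

## 5 Conclusion

For in-place descent with a constant stepsize, fresh public coins save a factor $\Theta(\log d)$. Cyclic order is optimal among fixed tapes up to constants, and an ideally hashed short seed does no better in the worst case.

The lower bounds use nonconvex objectives and a very large $d_0$, so they limit worst-case guarantees and do not predict typical runs. They do not cover varying stepsizes. Theorem 3 also leaves open whether a specially designed short-seed generator can beat an ideal hash.

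## A Proofs

### A.1 Proof Structure

Appendices A.2 and A.7 prove the upper bounds. For the lower bounds, we first run (1) on a linear function. We then add a large gradient field orthogonal to each query, so that the trajectory does not change. Appendices A.3 and A.4 construct the objective when the trajectory stays away from its own past. Appendices A.5 and A.6 verify that condition.

We use three standard facts.

**(G1)** If $\gamma$ is standard Gaussian and $P$ is a projector of rank at most $r$, then $\Pr[\|P\gamma\|>\sqrt r+s]\le e^{-s^2/2}$.

**(G2)** Let $Z$ be the squared norm of a nonzero centered Gaussian vector whose covariance has norm at most $\lambda$. Then

$$
\Pr[Z\le\tfrac12\mathbb EZ]\le e^{-\mathbb EZ/(16\lambda)},\qquad
\Pr[Z\le\theta\,\mathbb EZ]\le\sqrt{e\theta}.
$$

The first bound follows from Laurent and Massart (2000, Lemma 1). The second follows from $\mathbb Ee^{-sZ}\le(1+2s\mathbb EZ)^{-1/2}$ at $s=1/(2\theta\mathbb EZ)$.

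**(W)** (Wells, 1973; Le Gruyer, 2009.) Let $f:E\to\mathbb R$ and $g:E\to\mathbb R^d$, with $E\subset\mathbb R^d$. Suppose that for all $x,y\in E$,

$$
\|g(x)-g(y)\|\le M\|x-y\|,\qquad
|f(y)-f(x)-\langle g(x),y-x\rangle|\le M\|x-y\|^2 .
$$

Then some $5M$-smooth function on $\mathbb R^d$ has values $f$ and gradients $g$ on $E$. The constant does not depend on $d$.

### A.2 Proof of Lemma 1 and Theorem 1

Put $S^2=\sum_{t<n}\|h_t\|^2$. For a unit vector $z$ and an interval $I$, apply Cauchy–Schwarz to $\sum_{t\in I}\langle h_t,P_tz\rangle$. This gives

$$
\Big\|\sum_{t\in I}h_t\Big\|^2\le B\sum_{t\in I}\|h_t\|^2. \tag{3}
$$

Let $t_k=2^k\lfloor t/2^k\rfloor$. Since $t_0=t$ and $t_\ell=0$,

$$
G(x_t)-G(x_0)=\sum_{k<\ell}D_{k,t},\qquad D_{k,t}=G(x_{t_k})-G(x_{t_{k+1}}).
$$

Fix $k$. The term $D_{k,t}$ vanishes unless $t\in[p+2^k,p+2^{k+1})$ for a multiple $p$ of $2^{k+1}$. On that interval it equals the single vector $G(x_{p+2^k})-G(x_p)$. Using $\sum Q_t\preceq BI$, then the Lipschitz bound, then (3) on disjoint intervals,

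$$
\sum_t\|Q_tD_{k,t}\|^2\le B\sum_p\|G(x_{p+2^k})-G(x_p)\|^2\le B^2L^2S^2 .
$$

Minkowski's inequality over the $\ell$ levels proves Lemma 1.

For Theorem 1, consider one epoch. Smoothness and $\alpha\le1/L$ give $F(x_0)-F(x_n)\ge S^2/(2\alpha)$. Apply Lemma 1 with $G=\nabla F$, $Q_t=P_t$ and $Q_n=0$. Since $P_t\nabla F(x_t)=-h_t/\alpha$,

$$
\sqrt A\,\|\nabla F(x_0)\|\le\Big(\sum_t\|P_t\nabla F(x_0)\|^2\Big)^{1/2}\le(1/\alpha+B\ell L)S .
$$

By (3) and $A\le B$, also $\sqrt A\,\|\nabla F(x_t)-\nabla F(x_0)\|\le BLS$. These inequalities prove the decrease per epoch.

Summing over epochs gives part 1. Let $\delta_e$ be the gap after $e$ epochs. Convexity gives $\delta_{e+1}\le\delta_e-\delta_e^2/(2\Lambda R^2)$, so $1/\delta_e$ grows by at least $1/(2\Lambda R^2)$ per epoch. This is part 2. The hypothesis of part 3 gives $\delta_{e+1}\le(1-\lambda/\Lambda)\delta_e$. ∎

### A.3 Hidden Gradients

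Given $a\in\mathbb R^d$ and tapes indexed by $\omega$, define

$$
x_t^\omega=-\sum_{r<t}\langle a,u_r^\omega\rangle u_r^\omega,\qquad \tau(x)=-\langle a,x\rangle. \tag{4}
$$

Then $\tau(x_t^\omega)=\sum_{r<t}\langle a,u_r^\omega\rangle^2$ is nondecreasing in $t$. Points are always counted with their labels $(\omega,t)$, and $u_r^\omega=0$ outside the tape.

Take one time interval from each of finitely many paths. Call this family of segments *$(k,J)$-separated* if its points satisfy

$$
\begin{aligned}
\|x_t^\omega-x_s^\omega\|&\ge\tfrac1{60}\sqrt{\min\{|t-s|,2^Jk\}}&&\text{for }|t-s|\ge k,\\
\|x_t^\omega-x_s^{\omega'}\|&\ge\tfrac1{60}\sqrt{2^Jk}&&\text{for }\omega\ne\omega'.
\end{aligned}\tag{5}
$$

**Lemma 2.** *Let a $(k,J)$-separated family have $M$ points, where $k\ge100J^2\log(2M)$ and $2^Jk\le d$. There are a vector $\gamma$ with $\sqrt d/2\le\|\gamma\|\le2\sqrt d$ and vectors $v_t^\omega$ such that:*

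1. *$v_t^\omega\perp u_r^\omega$ whenever $|r-t|\le k$.*
2. *$\|v_t^\omega-J\gamma\|\le18\sqrt d$.*
3. *For points $x,x'$ with vectors $v,v'$,*
$$\|v-v'\|\le C\|x-x'\|,\qquad|\langle v,x'-x\rangle|\le C\|x-x'\|^2 .$$

*Proof.* We omit $\omega$ when working on one segment. All segments share the same $\gamma$.

**Block vectors.** Block $m\in\mathbb Z$ consists of the times $mk,\dots,(m+1)k-1$. For $1\le j\le J$ and $i\in\mathbb Z$, let $P_{j,i}$ project onto the span of the directions in all blocks $m'$ with $|m'-i2^j|\le2^{j+1}$. Its rank is at most $5\cdot2^jk$.

The weights $\theta_{j,i}(m)=(1-|m2^{-j}-i|)_+$ sum to one over $i$. For each block meeting the segment, set

$$
V_m=\sum_{j=1}^J\sum_i\theta_{j,i}(m)(I-P_{j,i})\gamma .
$$

If $\theta_{j,i}(m)>0$, then $P_{j,i}$ covers blocks $m-2,\dots,m+2$. Hence $V_m$ is orthogonal to every direction in those blocks.

Draw $\gamma$ standard Gaussian. We require the stated bounds on $\|\gamma\|$, together with

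$$
\|P_{j,i}\gamma\|\le5\sqrt{2^jk},\qquad
|\langle V_m,x'-x\rangle|\le\sqrt k\,\|x'-x\| \tag{6}
$$

for all projectors and block vectors used and all pairs of points. The map $\gamma\mapsto V_m$ has norm at most $J$. By (G1), (G2) and the Gaussian tail bound, the total failure probability is at most

$$
2e^{-d/16}+2JMe^{-k}+2M^3e^{-k/(2J^2)}<1 .
$$

Fix a successful $\gamma$. We have $\sum_i|\theta_{j,i}(m)-\theta_{j,i}(m')|\le2\min\{1,2^{-j}|m-m'|\}$. Summing geometric series in $j$ therefore gives

$$
\|V_m-J\gamma\|\le18\sqrt{2^Jk},\qquad
\|V_m-V_{m'}\|\le70\sqrt{k\min\{|m-m'|,2^J\}}. \tag{7}
$$

Thus the norm of $V_m$ grows with $J$, while the constant in its increment bound does not. This is the source of the logarithm.

**Interpolation in space.** Let $E_m$ be the points of the segment with times in block $m$. At points of the segment define

$$
\psi_m(x)=\Big(1-\frac{60\operatorname{dist}(x,E_m)}{\sqrt k}\Big)_+,\qquad
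w_m=\frac{\psi_m}{\sum_{m'}\psi_{m'}},\qquad
v_t=\sum_m w_m(x_t)V_m .
$$

The denominator is at least one. By (5), $w_m(x_t)>0$ only for the block containing $t$ and its two neighbors. This proves property 1. Property 2 follows from (7).

**Near pairs.** Suppose $|t-s|<k$ on one segment. Property 1 gives $\langle v_s,x_t-x_s\rangle=0$. At most four consecutive blocks contribute to $v_s$ and $v_t$. Their vectors differ by $O(\sqrt k)$, and

$$
\sum_m|w_m(x_t)-w_m(x_s)|\le2\sum_m|\psi_m(x_t)-\psi_m(x_s)|\le\frac{480\|x_t-x_s\|}{\sqrt k}.
$$

Both sets of weights sum to one, so $\|v_t-v_s\|\le C\|x_t-x_s\|$.

**Far pairs.** If $|t-s|\ge k$ on one segment, the contributing block indices differ by at most $4|t-s|/k$. The second bound in (7), with (5), gives the Lipschitz inequality. For different segments, the first bound in (7) gives it. In both cases $\sqrt k\le60\|x-x'\|$, so (6) yields $|\langle v,x'-x\rangle|\le60\|x-x'\|^2$. ∎

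### A.4 From Hidden Gradients to an Objective

**Lemma 3.** *Consider finitely many paths (4) with $\sqrt d/2\le\|a\|\le2\sqrt d$ and $\tau(x_T^\omega)\le8T$. Let $O_1,O_2,\dots$ be disjoint open intervals with union $O$. Suppose that, for each $e$, the points with $\tau(x)\in O_e$ belong to one family satisfying the hypotheses of Lemma 2, with a common $J\ge72$. Call a point deep if $\operatorname{dist}(\tau(x),\mathbb R\setminus O)\ge Jd$.*

*For all $L,\Delta,\alpha>0$ there are $F\in\mathcal F(L,\Delta)$ and $s>0$ such that (1) produces the iterates $sx_t^\omega$, and $\|\nabla F(sx)\|^2\ge c\Phi(J)$ at every deep point. The scale $s$ depends only on $d,T,J,L,\Delta,\alpha$.*

*Proof.* Apply Lemma 2 to each family. Negating $\gamma$ and all its vectors if necessary, assume $\langle a,\gamma\rangle\ge0$. Every vector has $\|v\|\le3J\sqrt d$. Define

$$
\chi(x)=\min\Big\{1,\frac{\operatorname{dist}(\tau(x),\mathbb R\setminus O)}{Jd}\Big\}.
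$$

This function is $2/(J\sqrt d)$-Lipschitz. If $\tau(x)\in O_e$, set $\tilde v=\chi(x)v$ using family $e$. Otherwise set $\tilde v=0$.

Property 3 of Lemma 2 holds for $\tilde v$ on all pairs, with a larger absolute constant. For two points in the same $O_e$, this follows from the product rule. For any other pair, $\mathbb R\setminus O$ meets the closed interval between $\tau(x)$ and $\tau(x')$. Then $\|\tilde v\|,\|\tilde v'\|\le6\|x-x'\|$, which implies both inequalities. In particular, coinciding points receive the same vector.

For $\beta>0$, prescribe at every path point

$$
f(x)=\langle a,x\rangle/\beta,\qquad g(x)=a/\beta+\tilde v .
$$

Put $G^2=d(\beta^{-2}+J^2)$ and $R^2=8T/\beta+16G^2$. Then $|f|\le R^2$ and $\|g\|\le R$. Also prescribe $f=0$ and $g=0$ wherever the distance to all path points is at least $R$.

These data satisfy (W) with an absolute constant. Between path points the linear part cancels. Between a path point and a distant point, the bounds on $|f|$ and $\|g\|$ suffice. We obtain a $C_1$-smooth extension $F_0$, where $C_1$ is absolute. Taylor's inequality gives $|F_0|\le C_2R^2$ everywhere, with $C_2=2+C_1/2$. Also $F_0(0)=0$.

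Since $\tilde v\perp u_t^\omega$ at $x_t^\omega$, iteration (1) on $F_0$ with step $\beta$ follows (4). By property 1, this remains true with measurement delays up to $k$. At a deep point,

$$
\|g\|\ge\|a/\beta+J\gamma\|-18\sqrt d\ge G/2-18G/J\ge G/4 .
$$

Choose $\beta=\alpha L/C_1$ and $s^2=C_1\Delta/(LC_2R^2)$, and let $F(x)=(Ls^2/C_1)F_0(x/s)$. Then $F\in\mathcal F(L,\Delta)$, and its iterates with step $\alpha$ are $sx_t^\omega$. At deep points,

$$
\|\nabla F\|^2\ge cL\Delta\frac{G^2}{R^2}
\ge c'L\Delta\min\Big\{1,\frac dT\Big(\frac1\beta+\beta J^2\Big)\Big\}
\ge c''\Phi(J).\qquad∎
$$

### A.5 Proof of Theorem 2

The upper bound follows from Theorem 1 with $n=d$ and $A=B=1$, together with $\|\nabla F\|^2\le2L(F-\inf F)$ and monotone descent.

For the lower bound, set

$$
p=\lceil d^{0.98}\rceil,\qquad k=4p,\qquad H=3p\lceil d^{0.03}\rceil,\qquad J=\lfloor0.01\log_2d\rfloor .
$$

Divide time into $\lfloor T/H\rfloor$ *eras* of length $H$, ignoring the remainder. Call an era *good* if:

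- its path segment is $(k,J)$-separated, and
- $\tau$ increases by at least $Jd$ in each of its first and last thirds.

Draw $a$ standard Gaussian. We show that each era is good with probability $1-o(1)$ as $d\to\infty$, uniformly over tapes. By (G2), the second condition fails with probability $O(\sqrt{Jd/H})=o(1)$.

**Separation.** Directions may repeat or be nearly parallel, so we isolate the heavily used subspace. Let $\mathcal U$ be spanned by the eigenvectors of $\sum_{r\in\text{era}}u_ru_r^\top$ with eigenvalue above $\sqrt d$. Then $\dim\mathcal U\le H/\sqrt d=O(d^{0.51})$.

Write $a=a'+a''$ with $a'\in\mathcal U$ and $a''\perp\mathcal U$. Put $y_r=\langle a',u_r\rangle$ and $z_r=\langle a'',u_r\rangle$. The Gaussian vectors $(y_r)$ and $(z_r)$ are independent, and the covariance of $(z_r)$ has norm at most $\sqrt d$. Let $P_I$ project onto the span of the directions in a time interval $I$.

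With probability $1-o(1)$, the following hold throughout the era.

1. For every interval $I$, $|\sum_Iy_rz_r|\le d^{0.3}(\sum_Iy_r^2)^{1/2}$.
2. $\|a'\|\le d^{0.26}$, and $\|P_Ia\|\le2\sqrt{|I|}$ whenever $|I|\ge k$.
3. Each of the $H/p$ consecutive pieces of length $p$ has $\sum(z_r^2+d^{0.2}y_r^2)\ge p/4$.

For item 1, condition on $(y_r)$. Each of at most $H^2$ intervals fails with probability at most $2e^{-d^{0.1}/2}$. Item 2 follows from (G1) and a union bound.

For item 3, note that $\mathbb Ey_r^2+\mathbb Ez_r^2=1$. If a piece has $\mathbb E\sum z_r^2\ge p/2$, the first bound in (G2) gives failure probability at most $e^{-p/(32\sqrt d)}$. Otherwise $\mathbb E\sum y_r^2\ge p/2$, and the second bound gives $O(d^{-0.1})$. There are only $O(d^{0.03})$ pieces.

Now take $I=[s,t)$ with $|I|\ge k$, and set $w=P_Ia+2d^{0.2}a'$. Item 2 gives $\|w\|\le3\sqrt{|I|}$. By (4),

$$
\langle x_s-x_t,w\rangle=\sum_Iz_r^2+(1+2d^{0.2})\sum_Iy_r^2+(2+2d^{0.2})\sum_Iy_rz_r .
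$$

By item 1, the last term has magnitude at most $4d^{0.5}(\sum_Iy_r^2)^{1/2}\le d^{0.2}\sum_Iy_r^2+4d^{0.8}$. The interval contains at least $|I|/(2p)$ whole pieces, so item 3 gives

$$
\langle x_s-x_t,w\rangle\ge|I|/8-4d^{0.8}\ge|I|/9 .
$$

Therefore $\|x_s-x_t\|\ge\sqrt{|I|}/27$, which implies (5).

**The objective.** By Markov's inequality, (G1) and (G2), some $a$ has $\sqrt d/2\le\|a\|\le2\sqrt d$, satisfies $\tau(x_T)\le8T$, and makes at least half of the eras good. Fix it.

For each good era, let $O_e$ be the open interval between the values of $\tau$ at its endpoints. Since $\tau$ is monotone, these intervals are disjoint, and a point with $\tau\in O_e$ belongs to that era. Lemma 2 applies with $M=H+1$ once $d\ge d_0$. Every point in the middle third of a good era is deep, and there are at least $T/12$ such points. Lemma 3 gives $\mathcal R_T\ge c\Phi(\log d)$.

**Adaptive coordinate rules.** Take $a=\mathbf 1$. For any coordinate sequence, $\tau(x_t)=t$. Moreover, $\|x_t-x_s\|^2$ is the sum of the squared visit counts between $s$ and $t$, which is at least $|t-s|$. Hence every era is good. On the objective of Lemma 3, every measured derivative equals $s/\alpha$, where $s$ is the scale in that lemma. This value is known in advance. Feed it to the rule to obtain a tape, and apply the construction to that tape.

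Finally, $1/\alpha+\alpha L^2\log^2d\ge2L\log d$, with equality at $\alpha=1/(L\log d)$. This proves the minimax formula. ∎

### A.6 Proof of Theorem 3

**Lemma 4.** *Let $u_1,\dots,u_m$ be independent isotropic unit vectors, with $m\le d/100$. Let $a$ be an independent standard Gaussian, and let $Y$ be a fixed symmetric matrix. With $S=\sum_ru_ru_r^\top$,*

$$
\Pr\big[\|(Y+S)a\|<\sqrt m/60\big]\le2e^{-m/64}.
$$

*Proof.* Put $\delta=1/20$. We show that, except with probability $2^{-m}$, the matrix $Y+S$ has at least $m/4$ singular values of size at least $\delta$. Then (G2) gives $\|(Y+S)a\|^2\ge\delta^2m/8$ except with probability $e^{-m/64}$, as required.

Let $\mathcal W$ be spanned by the eigenvectors of $Y$ whose eigenvalues exceed $\delta$ in magnitude. If $\dim\mathcal W>2m$, the subspace $\mathcal W\cap\ker S$ has dimension above $m$ and proves the claim.

Otherwise, call $r$ *fresh* if $u_r$ has squared distance at least $1/2$ from $\mathcal W+\operatorname{span}(u_1,\dots,u_{r-1})$. By isotropy and Markov's inequality, the conditional probability that $r$ is not fresh is at most $6m/d\le0.06$. So at least $m/2$ indices are fresh, except with probability $2^m(0.06)^{m/2}\le2^{-m}$.

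Project the $m'$ fresh vectors onto $\mathcal W^\perp$. Their Gram matrix has determinant at least $2^{-m'}$ and trace at most $m'$. Suppose more than half its eigenvalues were below $2\delta$. Applying $x\le e^{x/e}$ to the others would bound the determinant by $(2\delta)^{m'/2}e^{m'/e}<2^{-m'}$, a contradiction.

Hence $z^\top Sz\ge2\delta\|z\|^2$ on a subspace of $\mathcal W^\perp$ of dimension at least $m/4$. On that subspace $z^\top(Y+S)z\ge\delta\|z\|^2$, which proves the claim. ∎

For the theorem, set $J=\lfloor\frac12\log_2(d/\bar\kappa)\rfloor$ and $k=\lceil1000J^2\bar\kappa\rceil$. If $c$ is small enough, then $J\ge72$ and $2^Jk\le d/100$. Consider the segments $d\le t\le T$ of all seeds. They contain $M\le2^{\bar\kappa}$ points, so the numerical hypotheses of Lemma 2 hold.

Draw $a$ standard Gaussian, independently of the table. Up to sign, each difference in (5) has the form $(Y+S)a$, where $S$ consists of $m$ summands from one tape and $Y$ is independent of them. Take $m=\min\{|t-s|,2^Jk\}$ for one seed and $m=2^Jk$ for two seeds. Conditioning on $Y$ and applying Lemma 4, the family fails to be separated with probability at most

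$$
2M^2e^{-k/64}\le2^{-\bar\kappa}/8 .
$$

Also $\mathbb E_a\mathbb E_ue^{\langle a,u\rangle^2/4}=\sqrt2$. By Markov's inequality we can therefore fix $a$ such that:

- $\sqrt d/2\le\|a\|\le2\sqrt d$;
- $\mathbb E_ue^{\langle a,u\rangle^2/4}\le6$;
- separation fails with probability at most $2^{-\bar\kappa}/2$ over the table.

For this $a$, the variables $\langle a,u_r^\omega\rangle^2$ are independent and uniformly subexponential, with mean $\|a\|^2/d\in[1/4,4]$. Bernstein's inequality gives

$$
t/8\le\tau(x_t^\omega)\le8t\qquad\text{for all }\omega\text{ and }d\le t\le T,
$$

except with probability $2^{\bar\kappa+1}e^{-c'd}\le2^{-\bar\kappa}/2$.

On both events, apply Lemma 3 with the single interval $O=(8d,\infty)$. A point with $\tau\in O$ has $t>d$, so it belongs to the separated family. Every point with $t\ge8(8+J)d$ is deep. This includes all $t\ge T/2$ for every seed, which proves the theorem. ∎

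### A.7 Proof of Theorem 4

For matrices with $N$ rows, use the norm $\|X\|^2=N^{-1}\|X\|_F^2$. Let $\Pi=I-\mathbf 1\mathbf 1^\top/N$, and let a bar denote the row average. Let $\mathbf G(X)$ have rows $\nabla F_i(x_i)$. Within an epoch, write

$$
\hat G=\mathbf G(X)+E+\Xi+Z .
$$

Here $E$ is the change in the exact partial derivatives between $X$ and the states where they are measured. The matrix $\Xi$ is the sampling noise, and $Z$ is the finite-difference error. All second moments below are finite, since gradients grow at most linearly.

**Measurement errors.** Each block is written once, so the state increments within an epoch are orthogonal. Apply Lemma 1 with $Q_t$ selecting the columns measured at the $t$-th state. This gives, pathwise,

$$
\|E\|\le\ell L\|X^+-X\| .
$$

The map $X\mapsto(\nabla f_i(x_i;\cdot)-\nabla F_i(x_i))_i$ is $L$-Lipschitz into an $L^2$ space, and its values have norm at most $\sigma$. Applying Lemma 1 to this map bounds the sum of the conditional noise variances. With independence across nodes, we get

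$$
\mathbb E\|\Xi\|^2\le2\sigma^2+2\ell^2L^2\mathbb E\|X^+-X\|^2,\qquad
\mathbb E\|\bar\Xi\|^2=\mathbb E\|\Xi\|^2/N .
$$

A central difference averages a partial derivative over a segment. Assumption 3 therefore gives $\mathbb E\|Z\|^2\le\epsilon^2:=dL^2\mu^2$.

**Averaged quantities.** Let $\langle\!\langle\cdot\rangle\!\rangle$ denote expectation averaged over the $K$ epochs. Put $g=\nabla F(\bar x)$ and $h=\bar x^+-\bar x$, and define

$$
\mathsf G=\langle\!\langle\|g\|^2\rangle\!\rangle,\quad
\mathsf H=\langle\!\langle\|h\|^2\rangle\!\rangle,\quad
\mathsf D=\langle\!\langle\|\Pi X^+\|^2\rangle\!\rangle,\quad
\mathsf S=\ell^2L^2(\mathsf H+4\mathsf D).
$$

Common initialization gives $\langle\!\langle\|\Pi X\|^2\rangle\!\rangle\le\mathsf D$. Hence $\ell^2L^2\langle\!\langle\|X^+-X\|^2\rangle\!\rangle\le\mathsf S$.

By (2), $h=-\alpha(g+r+\bar\Xi)$, where $r=\overline{\mathbf G(X)}-g+\bar E+\bar Z$. It follows that

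$$
\langle\!\langle\|r\|^2\rangle\!\rangle\le C(\mathsf S+\epsilon^2),\qquad
\mathsf H\le C\alpha^2(\mathsf G+\mathsf S+\epsilon^2+\sigma^2/N). \tag{8}
$$

Equation (2) also gives $\|\Pi X^+\|\le\rho^q(\|\Pi X\|+\alpha\|\Pi\hat G\|)$. Moreover, $\|\Pi\mathbf G(X)\|\le\zeta+L\|\Pi X\|$. By Minkowski's inequality,

$$
\mathsf D\le\alpha^2\nu^2\langle\!\langle\|\Pi\hat G\|^2\rangle\!\rangle
\le C\alpha^2\nu^2(\zeta^2+\sigma^2+\mathsf S+\epsilon^2).
$$

Substitute these bounds into the definition of $\mathsf S$. The step condition absorbs the resulting multiple of $\mathsf S$ and leaves

$$
\mathsf S\le C\ell^2L^2\alpha^2(\mathsf G+\Gamma)+\epsilon^2. \tag{9}
$$

**Descent.** Since $g$ is determined at the start of the epoch, $\mathbb E\langle g,\bar\Xi\rangle=0$. Smoothness gives

$$
\mathbb EF(\bar x^+)\le\mathbb EF(\bar x)-\frac\alpha2\mathbb E\|g\|^2+\frac\alpha2\mathbb E\|r\|^2+\frac L2\mathbb E\|h\|^2 .
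$$

Telescoping and using (8) and (9),

$$
\mathsf G\le\frac{2\Delta}{\alpha K}+C(L\alpha+\ell^2L^2\alpha^2)\mathsf G
+C\Big(\frac{L\alpha\sigma^2}{N}+\ell^2L^2\alpha^2\Gamma+\epsilon^2\Big).
$$

For small enough $c$, the coefficient of $\mathsf G$ on the right is at most $1/2$, which proves the bound.

The argument used only (2), one write per block, and fresh samples at states of the current epoch. ZO-COSMO with $q=1$, $\eta=\alpha/d$ and a balanced schedule has these properties for every seed. ∎
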